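# Learning to Locate Facilities with Unknown Network Effects and Unknown Concave Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the competitive facility location model of Kung and Liao, demand is a nondecreasing concave function of the stand-alone and pairwise benefits of open facilities. We study a provider who knows neither the function nor the benefits. She knows her costs, may change which of $n$ sites are open in each period, and observes only noisy total demand. For bounded expected demand and sub-Gaussian noise, we design an algorithm whose expected profit loss over $T$ periods is $\tilde O(n^{2/5}T^{3/5}+n^2\sqrt T)$. It needs no smoothness, no bound on slopes, and no bound on benefits. No guarantee polynomial in $n$ can have an exponent below $3/5$, even with additive costs and known benefits. When costs may include fixed charges for zones, our bound is minimax optimal up to logarithmic factors for $n^{16}\le T\le 2^{n/2}$. The exponent extends to multiple markets that are observed separately. Learning takes exponentially long if concavity is dropped or if two markets are observed only in total. The guarantees concern data rather than computing time, which cannot be polynomial unless NP = RP.

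**Keywords:** location, competitive facility location problem, network effect, demand learning, minimax regret.

## 1 Introduction

A vehicle sharing operator who enters a new city cannot read her demand from existing records, because most of it will be created by her own stations. A station may attract some users by itself, a pair of stations makes a new trip possible, and the market saturates as the system grows. She can measure these effects by leasing parking spaces or placing movable docks, but every period spent with a poor layout costs money. Estimation and location are therefore parts of one decision.

Kung and Liao (2018) model these effects by passing the sum of *stand-alone benefits* and *network benefits* through a concave *effective demand function*. They take all three ingredients as given. They also observe that the competitive location literature largely ignores estimation, that the estimation literature largely ignores the demand created by facilities, and they call for the two to be connected.

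In this study, we ask how much it costs to optimize their model when none of its demand parameters is known. It is not obvious that polynomially many experiments suffice. There are $2^n$ possible networks. Trying all single sites and all pairs does not reveal the benefits, because every observation passes through an unknown function. That function may have kinks, and its slope may vary over arbitrarily many orders of magnitude.

We show that diminishing marginal benefit is enough. Our sorting-screening-testing-auditing algorithm (SSTA) examines networks from cheap to expensive and discards most of them without operating them. It never estimates the benefits or the effective demand function. If facilities can be rearranged between periods, expected demand is bounded, and noise is sub-Gaussian, then SSTA finds an $\varepsilon$-optimal network after $\tilde O(n/\sqrt\varepsilon+n^2)$ reconfigurations. Its expected loss against the best network over $T$ periods, called its *regret*, is $\tilde O(n^{2/5}T^{3/5}+n^2\sqrt T)$. These bounds hold for every known cost function.

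We also prove lower bounds. With the additive costs of the original model, the exponent $3/5$ is optimal among bounds polynomial in $n$. If costs may include a fixed charge for each zone served, both leading terms above are optimal in $n$ as well, up to logarithmic factors, for sufficiently large polynomial values of $T$ and $1/\varepsilon$. The lower bounds hold even when the benefits are known. In that regime, learning the roughly $n^2/2$ benefits in addition to the shape of the demand function costs only logarithmic factors.

Section 2 reviews related work. Section 3 formulates the problem and establishes the limits of learning. Section 4 presents and analyzes SSTA. Section 5 treats multiple markets, and Section 6 concludes.

## 2 Literature review

Concave demand is a standard way to express market expansion and cannibalization in competitive location (Berman and Krass, 2002; Aboolian et al., 2007). Kung and Liao (2018) add network benefits. These studies assume that the demand model is known. Learning appears in other location models. Pasteris et al. (2020) consider opening and connection costs that change over time, and Abtahi et al. (2026) let a planner invest in demand information in a two-stage stochastic program. Our objective is in general not submodular once network benefits are positive, so results on noisy submodular maximization (Hassidim and Singer, 2017) do not apply.

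Our problem is also a bandit problem. For a reward that is linear in $d$ unknown parameters, regret $\tilde O(d\sqrt T)$ is attainable (Abbasi-Yadkori et al., 2011). This extends to a known link function with slope bounded away from zero (Filippi et al., 2010). Unknown links are studied under the name of single-index bandits (Kang et al., 2025; Ma and Cai, 2025; Dey et al., 2026). For an increasing link, Kang et al. obtain order $\sqrt T$ when actions are drawn from a known density. Lattimore (2021) obtains $\tilde O(d\sqrt T)$ for convex ridge losses on a convex body. Our actions are discrete, and a cost is subtracted outside the link. Ranking networks by benefit therefore does not rank them by profit, and Proposition 1 shows that order $\sqrt T$ is out of reach.

The closest rates arise in semiparametric pricing, where twice-smooth links give the exponent $3/5$ (Wang and Chen, 2025; Gong et al., 2026). There, the seller moves the argument of the link continuously and by a known amount when she changes her price. Our provider has no such control, and her link need not be smooth. We are not aware of an earlier regret bound for the present model that is polynomial in $n$ and sublinear in $T$.

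Several tools are borrowed. The determinant argument in Lemma 1 is standard for linear bandits (Abbasi-Yadkori et al., 2011). Sampling rarely so as to avoid a limited amount of corrupted data is an idea of Lykouris et al. (2018); here curvature plays the role of corruption. The change of measure in Proposition 1 follows Auer et al. (2002). Section 5 uses the sample-and-eliminate scheme of Kane et al. (2017), which is related to that of Clarkson (1995).

## 3 Model and learnability

### 3.1 The service provider's problem

Let $I=\{1,\dots,n\}$, $n\ge2$, be the candidate sites. A *network* is a subset $S\subseteq I$. Its total benefit is

$$\sum_{i\in S}s_i+\sum_{i,j\in S,\ i<j}t_{ij}=\theta\cdot\chi(S).$$

The vector $\theta\ge0$ lists the $d=n(n+1)/2$ benefits, and $\chi(S)\in\{0,1\}^d$ indicates the sites and pairs contained in $S$.

**Definition 1.** *A demand function is a map $F:2^I\to[0,1]$ of the form $F(S)=g(\theta\cdot\chi(S))$, where $\theta\ge0$ and $g$ is continuous, nondecreasing, and concave on $[0,\infty)$ with $g(0)=0$.*

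Operating $S$ for one period costs $h(S)\in[0,\infty]$, where $h(\emptyset)=0$. Infinite costs express budgets or other constraints. Costs are *additive* if $h(S)=\sum_{i\in S}h_i$, as in Kung and Liao (2018). They are *zoned* if the sites are partitioned into zones and each zone containing an open site adds a fixed charge to an additive cost. The provider's problem is

$$z^*=\max_{S\subseteq I}z(S),\qquad z(S)=F(S)-h(S).\tag{1}$$

Thus $0\le z^*\le1$. A network is *$\varepsilon$-optimal* if $z(S)\ge z^*-\varepsilon$.

**Assumption 1.** *The provider knows $h$ but not $\theta$ or $g$. In period $t$ she operates a network $S_t$ of her choice and observes $F(S_t)$ plus noise. Given the past and $S_t$, the noise has mean zero and is 1-sub-Gaussian.*

Her regret is $\mathbb E\sum_{t\le T}(z^*-z(S_t))$. The notation $\tilde O$ hides factors polylogarithmic in the problem size, the horizon, and the reciprocals of accuracy and confidence parameters. Table 1 collects the notation.

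| Symbol | Meaning | Known to the provider |
|---|---|---|
| $n$, $d$ | numbers of sites and benefits | yes |
| $\chi(S)$ | indicator of open sites and pairs | yes |
| $h(S)$ | cost per period | yes |
| $\theta$ | stand-alone and network benefits | no |
| $g$ | effective demand function | no |
| $F(S)$, $z(S)$ | expected demand and profit | no |

Table 1: Notation

### 3.2 Effective demand function and learnability

We first measure the cost of not knowing $g$.

**Proposition 1.** *Suppose that the noise is standard normal and that the provider is told $\theta$.*

*(a) If $32\le T\le2^n$, every policy has regret $\Omega(T^{3/5})$ on some instance with additive costs.*

*(b) If $n^6\le T\le2^{n/2}$, every policy has regret $\Omega((n/\log T)^{2/5}T^{3/5})$ on some instance with zoned costs.*

*(c) Let $2^{-n/2}\le\varepsilon\le1/(512n^2)$. A procedure that finds an $\varepsilon$-optimal network with probability at least $2/3$ on all instances with zoned costs needs, in the worst case, $\Omega(n\varepsilon^{-1/2}/\log(1/\varepsilon))$ distinct networks and $\Omega(n\varepsilon^{-5/2}/\log(1/\varepsilon))$ periods.*

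*Proof.* Fix an integer $q\ge1$ and a power of two $K=2^b\ge8$. Put $Q=q^2$ and $a=1/(2KQ)$, and define the increasing concave function

$$G(w)=a\min_{r\in\{0,\dots,Q-1\}}\left(Kr+2^{-r}\sqrt w\right).$$

For integers $0\le r<Q$ and $K\le k\le2K$, define the node $\nu=Kr+k$ and put $w_\nu=4^rk^2$. When $\nu$ has two representations, they give the same $w_\nu$. The minimum in $G(w_\nu)$ is attained at $r$, so $G(w_\nu)=a\nu$. Let $g_0$ interpolate $G$ linearly at $0$ and the points $w_\nu$, and be constant after the last one. Then $g_0\le\min\{G,1\}$.

Consecutive slopes of $g_0$ decrease by a factor of at least $1+1/(2K)$. For each of the $N=KQ/2$ odd nodes $\nu$, let $g_\nu$ be the interpolant with its value at $w_\nu$ raised by

$$\xi=\frac a{4K}=\frac1{8K^2Q}.$$

This multiplies the two adjacent slopes by $1\pm1/(4K)$. Hence $g_\nu$ is still concave, nondecreasing, and at most 1.

We now give two instances. In each, no network has positive profit under $g_0$, and each odd node is attained by a network of profit zero. Unused sites have no benefits and positive costs.

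- *Additive costs, with $q=1$.* Take $b+1$ sites of sizes $1,2,\dots,2^b$. A network of total size $k$ has benefit $k^2$ and cost $ak$.
- *Zoned costs.* Take zones $A_0,\dots,A_{q-1}$ and $B_0,\dots,B_{q-1}$, each with $b+1$ sites of these sizes. Sites of sizes $x$ in $A_i$ and $x'$ in $B_j$ have network benefit $4^{qi+j}xx'$, and all other benefits are zero. A site of size $x$ costs $ax/2$. The charges for $A_i$ and $B_j$ are $aKqi$ and $aKj$.

For the second instance, suppose that $S$ has total sizes $k,k'>0$ on the two sides and highest zones $A_i,B_j$. Its benefit is at most $4^{qi+j}kk'$, so its demand is at most $a(K(qi+j)+\sqrt{kk'})\le h(S)$. Opening size $k$ in each of $A_i$ and $B_j$, with $K\le k<2K$, attains node $K(qi+j)+k$ at profit zero.

In either instance, let $\mathcal S_\nu$ consist of the networks with benefit in $(w_{\nu-1},w_{\nu+1})$. These families are disjoint for odd $\nu$. Replacing $g_0$ by $g_\nu$ changes demand only on $\mathcal S_\nu$, and by at most $\xi$. Under $g_\nu$, every network outside $\mathcal S_\nu$ loses at least $\xi$.

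Let $P_0$ and $P_\nu$ be the corresponding laws of the history, including the procedure's randomness. Let $T_\nu$ count the periods spent in $\mathcal S_\nu$. Suppose that at most $T\le N/(4\xi^2)=8K^5Q^3$ periods are used. The chain rule for relative entropy and Pinsker's inequality bound the total variation distance between $P_0$ and $P_\nu$ by $(\xi/2)\sqrt{\mathbb E_0T_\nu}$. Its average over $\nu$ is at most $(\xi/2)\sqrt{T/N}\le1/4$. If instead at most $N/4$ distinct networks are used, the distance is at most $P_0(T_\nu>0)$, whose average is again at most $1/4$.

In both cases, any network determined by the history lies in $\mathcal S_\nu$ with $P_\nu$-probability at most $1/N+1/4\le1/2$, on average over $\nu$.

For (a), take $q=1$. For (b), take $q=\lfloor n/(2\log_2T)\rfloor$. Let $K\ge8$ be the least power of two with $K^5Q^3\ge T$. Since $T\ge Q^3$, we have $K\le8(T/Q^3)^{1/5}$ and $b+1\le\log_2T$, so $n$ sites suffice. For some $\nu$, the regret is at least $\xi T/2\ge Q^{1/5}T^{3/5}/1024$.

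For (c), take $q=\lfloor n/(2\log_2(1/\varepsilon))\rfloor$ and the largest power of two $K$ with $\xi>\varepsilon$. Then $K\ge8$, $b+1\le\log_2(1/\varepsilon)$, and $\xi\le4\varepsilon$. More than $N/4$ networks and $N/(4\xi^2)$ periods are needed, where $N=q/\sqrt{32\xi}$. □

The next result shows that two modest changes to the model make learning exponentially slow.

**Proposition 2.** *Let $n$ be even and $T\le\frac12\binom n{n/2}$. Suppose either that $g$ need not be concave, or that demand is a sum of two demand functions of which only the total is observed. Then every policy has regret at least $T/(32n^4)$ on some noiseless instance with additive costs.*

*Proof.* Choose a set $X$ of $n/2$ sites uniformly at random. Put $u(S)=n|S|+|S\cap X|$ and $u_0=(n+1)n/2$. Only $S=X$ has $u(S)=u_0$.

In the first case, let the benefit be $u(S)$, let $h_i=1/n$, and let $g$ rise from 0 to 1 between $u_0-1$ and $u_0$. Demand is 1 if $S=X$ or $|S|>n/2$, and 0 otherwise. So $X$ beats every other network by at least $1/n$.

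In the second case, put $U=2n^2$. The first demand function has benefit $u(S)^2$. Its function $g$ interpolates the points $(j^2,j/(2U))$, $0\le j\le U$, with the value at $j=u_0$ raised by $1/(4U^2)$. This is concave, because consecutive slopes originally differ by a factor of at least $1+1/U$ and are changed by factors $1\pm1/(2U)$. The second demand function is $|S\setminus X|/(2U)$. With $h_i=(n+1)/(2U)$, total demand equals cost except at $X$, whose profit is $1/(16n^4)$.

In both cases, the observation at any $S\ne X$ does not depend on $X$. The policy therefore misses $X$ with probability at least $1/2$. □

Finally, the use of data must be separated from the use of computing time.

**Proposition 3.** *Unless NP = RP, no policy running in time polynomial in $n$ and $T$ has regret $\mathrm{poly}(n)T^\alpha$ for a constant $\alpha<1$, even with additive costs and known demand.*

*Proof.* Given a graph and $2\le k\le n$, set $s_i=0$, and set $t_{ij}=1$ on edges and 0 elsewhere. Let $g(w)=\min\{w/\binom k2,1\}$ and $h_i=1/k-1/k^3$. A $k$-clique earns $1/k^2$. A network of $j<k$ sites earns at most $j(1/k^3-1/(k(k-1)))\le0$. A non-clique of size $k$ earns at most $1/k^2-1/\binom k2<0$, and a larger network costs more than 1. If a $k$-clique exists, such a policy therefore operates one with probability at least $1/2$ within polynomially many periods. □

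## 4 Algorithm and worst-case performance analysis

We describe SSTA in Section 4.1, illustrate its reasoning in Section 4.2, and prove its guarantees in Section 4.3.

### 4.1 Sorting-screening-testing-auditing algorithm (SSTA)

To *estimate $F(S)$ within $a$* means to operate $S$ for $\tilde O(a^{-2})$ fresh periods, average the observations, and clip the result to $[0,1]$. The estimate is *accurate* if its error is at most $a$.

The basic procedure is a *sweep* with a target profit $\tau\in[0,1]$ and a tolerance $\eta\in(0,1]$. It looks for a network whose *shortfall* $\Gamma(S)=\tau-z(S)$ is at most $\eta$. A sweep has four components.

**Sorting.** Networks with $h(S)\le1$ arrive in a fixed order of nondecreasing cost. Let $\Delta_0,\dots,\Delta_{J-1}$ be the numbers $\Delta_j=1.01^j\eta/2$ that do not exceed 2. For each $j$ we keep a data structure called a *screen*, with parameters $\delta=\Delta_j/50$ and $\rho=1/(4J)$. In this screen, network $S$ has *level*

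$$c(S)=h(S)+\tau-\Delta_j.$$

This is the demand that $S$ would have if its shortfall were $\Delta_j$.

**Screening.** We describe a general screen with $0<\delta\le1/25$ and $0<\rho\le1/2$, whose networks arrive with nondecreasing levels in $[-2,2]$. Let $H$ be the largest integer $k$ with $2^k\le(1+36kd/\delta^2)^d$, so that $H=O(d\log(d/\delta))$. Put

$$\gamma=\frac{\delta}{12\sqrt H},\qquad \ell=\max\left\{4\delta,\sqrt{\delta/d}\right\},\qquad p=\frac{\rho\delta}{\ell}.\tag{2}$$

Networks admitted to the screen are its *members*. The screen stores:

- a list of *markers*, which starts with a dummy $M_0$ having $\chi(M_0)=0$ and level $-3$;
- a set $\mathcal B$ of *bases*, initially empty;
- a matrix $V$, initially $\delta^2/d$ times the $d\times d$ identity.

Let $M',M$ be the last two markers, and let $L=c(M)-c(M')$. An arriving network $S$ is *near* if two markers exist and $c(S)-c(M)\le\min\{2L,\ell\}$. For a near network define

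$$\lambda_S=\frac{c(S)-c(M)+2\delta}{L-2\delta},\qquad r(S,B,\lambda)=\chi(S)-\chi(B)-\lambda\big(\chi(M)-\chi(M')\big).$$

The screen *blocks* $S$ if $S$ is near and there are $B\in\mathcal B$ and $|\lambda|\le\lambda_S$ for which $r=r(S,B,\lambda)$ satisfies $r^\top V^{-1}r\le1$. The sweep skips every network that some screen blocks.

**Testing.** If no screen blocks $S$, estimate $F(S)$ within $a=1,\frac12,\frac14,\dots$ in turn, and let $\hat\Gamma$ be the current estimate of the shortfall. Stop as soon as

$$a\le\max\{\hat\Gamma,\eta/2\}/101.$$

If $\hat\Gamma<\eta/2$, the sweep *accepts* $S$ and ends. Otherwise, $S$ is *rejected* and is admitted to the screen $j$ with $\Delta_j\le\hat\Gamma<1.01\Delta_j$.

**Auditing.** When a screen admits a near network $S$, it tosses a fresh coin and audits $S$ with probability $p$. An audit obtains a *reading* $y$ for each of $S,M,M'$ that lacks one. A reading is an estimate of the network's demand within $\gamma$, clipped to lie within $\delta$ of its level. The dummy has reading $-3$. Let $B$ be the base whose reading is closest to $y(S)$, and set

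$$\lambda=\frac{y(S)-y(B)}{y(M)-y(M')},\qquad r=r(S,B,\lambda).\tag{3}$$

The audit adds $rr^\top$ to $V$ and adds $S$ to $\mathcal B$.

After any admission, audited or not, the screen checks whether $c(S)$ exceeds the level of the last marker by at least $4\delta$. If so, $S$ becomes a marker and $\mathcal B$ is reset to $\{S\}$. In particular, $L\ge4\delta$, which gives $\lambda_S\le5$.

The sweep *fails* if it runs out of networks or has rejected at least $4\bar N$ of them. Here $\bar N$ is the sum over its screens of the bound (4) below. Algorithm 1 combines sweeps in a search over targets.

**Algorithm 1** SSTA with accuracy $\varepsilon$ and failure probability $\beta$

1. Set $\hat S=\emptyset$, $\underline z=0$, and $w=1$. Let $D=\lceil\log_{3/2}(1/\varepsilon)\rceil$.
2. While $w>\varepsilon$:
   - Run up to $\lceil\log_2(2D/\beta)\rceil$ fresh sweeps with $\tau=\underline z+2w/3$ and $\eta=w/3$, stopping at the first acceptance.
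   - If some $S$ is accepted, set $\hat S=S$ and increase $\underline z$ by $w/3$.
   - Replace $w$ by $2w/3$.
3. Report $\hat S$.

Skipped networks consume no periods. Checking whether a given network is blocked requires only minimizing a quadratic in $\lambda$ for each base. Finding the next unblocked network, however, is a combinatorial search that may take exponential time, as Proposition 3 leads one to expect.

### 4.2 An illustrative example

To see the idea behind a screen, ignore noise and network benefits. Suppose that $\{1\}$, $\{2\}$, and $\{3\}$ have demands $0.2$, $0.3$, and $0.4$. If $g$ is linear over this range of demands, then $s_3-2s_2+s_1=0$. An audit records a relation of this kind.

Suppose that $\{1,4\}$ and $\{2,4\}$ later show demands $0.6$ and $0.65$. The relation says that the benefits of $\{1,4\}$, $\{2,4\}$, and $\{3,4\}$ are equally spaced. By concavity, $\{3,4\}$ has demand at most $0.7$. If this is too little to reach the target profit, the network can be skipped. The inference works although the slope of $g$ has changed.

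The recorded relation is wrong if $g$ bends between demands $0.2$ and $0.4$, and the provider does not know where it bends. After a suitable normalization, however, the total bending is bounded. Rare random audits are therefore unlikely to encounter much of it.

### 4.3 Worst-case performance analysis of SSTA

The two lemmas below concern a general screen. They allow any rule that decides, before the audit coin is tossed, whether to admit an unblocked network. The first shows that a screen has few members.

**Lemma 1.** *A screen performs at most $H$ audits. Its expected number of members is at most*

$$\left(1+\log_2\frac2\delta\right)\left(1+\frac Hp+\frac5\ell\right)=\tilde O\left(\frac{d+\sqrt{d/\delta}}\rho\right).\tag{4}$$

*Proof.* In an audit, $M$ is a base. The clipping of readings gives

$$|y(S)-y(B)|\le|y(S)-y(M)|\le c(S)-c(M)+2\delta\tag{5}$$

and $y(M)-y(M')\ge L-2\delta$. Hence the coefficient in (3) satisfies $|\lambda|\le\lambda_S\le5$. As $S$ was not blocked, $r^\top V^{-1}r>1$, and the audit more than doubles $\det V$.

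Each coordinate of $r$ has absolute value at most 6. After $k$ audits, the trace of $V$ is thus at most $\delta^2+36kd$. The arithmetic-geometric mean inequality gives $2^k\le(1+36kd/\delta^2)^d$, so $k\le H$. Each near member is audited with probability $p$, so the expected number of near members is at most $H/p$.

Every other member becomes a marker. One is the first member. At most $5/\ell$ have a gap larger than $\ell$ from the preceding marker. Each remaining one has a gap more than twice the preceding gap. Since gaps lie in $[4\delta,5]$, a run of consecutive markers of this last kind has length at most $\log_2(2/\delta)$. Each maximal run directly follows a marker that we have already counted. This proves (4). □

We call a screen *accurate for $F$* if every member has $|F(S)-c(S)|\le\delta$ and every reading has $|F(S)-y(S)|\le\gamma$. By convention, $F(M_0)=-3$. The next lemma shows that such a screen rarely blocks a good network.

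**Lemma 2.** *Fix a demand function $F$, a network $S^*$, and its level, with $F(S^*)\ge c(S^*)+50\delta$. The probability that the screen is accurate for $F$ when $S^*$ arrives and blocks $S^*$ is at most $\rho$.*

*Proof.* We consider only what happens before $S^*$ arrives. If $c(S^*)<-\delta$, an accurate screen has no members and blocks nothing. Otherwise put $v=c(S^*)+27\delta$, so that $0<v\le F(S^*)-23\delta$.

*Step 1: Normalization.* For $u\le F(S^*)$, define

$$\psi(u)=\min\{w\ge0:g(w)\ge u\}.$$

This function is convex and nondecreasing. It is zero for $u\le0$ and positive for $u>0$. Because $g$ increases strictly until it becomes constant, $\theta\cdot\chi(S)=\psi(F(S))$ whenever $F(S)<F(S^*)$.

Write $\psi'$ for the right derivative. We have $0<\psi'(v)<\infty$. Rescaling $\theta$ and the argument of $g$ leaves $F$ unchanged, so we may assume that $\psi'(v)=1$. Then $0\le\psi'\le1$ on $(-\infty,v]$, and $\psi(v)\le v$.

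Let $\bar\theta\in[0,1]^d$ be $\theta$ with each coordinate capped at 1. A member $S$ of an accurate screen has $F(S)<v$ and hence total benefit at most 1. None of its benefits is affected by the cap, so

$$\bar\theta\cdot\chi(S)=\psi(F(S)).\tag{6}$$

This also holds for the dummy. Moreover,

$$\bar\theta\cdot\chi(S^*)\ge\min\{1,\psi(F(S^*))\}\ge\psi(v)+23\delta.\tag{7}$$

The last inequality uses $\psi(v)+23\delta\le v+23\delta\le1$ and convexity at $v$.

*Step 2: The audited relations nearly hold for $\bar\theta$.* Let $M_0,\dots,M_k$ be the markers, with levels $c_0,\dots,c_k$, and put $c_{k+1}=c_k+4\delta$. For $1\le i\le k$, define

$$W_i=[c_{i-1}-\delta,\ c_{i+1}+\delta],\qquad\omega_i=\psi'(c_{i+1}+\delta)-\psi'(c_{i-1}-\delta).$$

These intervals lie below $v$, and two of them are disjoint when their indices differ by at least 3. Therefore, whether or not the screen is accurate,

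$$0\le\omega_i\le1,\qquad\sum_i\omega_i\le3.\tag{8}$$

Let $X$ be the sum of $\omega_i$ over those $i<k$ for which $M_{i+1}$ was audited. The value $\omega_i$ is determined before the coin for $M_{i+1}$ is tossed, so $\mathbb EX\le3p$. By Markov's inequality, $X\le3p/\rho$ with probability at least $1-\rho$. Assume from now on that this holds and that the screen is accurate. We show that $S^*$ is not blocked.

Consider an audit of $S$ while the last marker is $M_i$. The demands of $S,B,M,M'$ all lie in $W_i$. By (6),

$$\bar\theta\cdot r=\sigma_1\big(F(S)-F(B)\big)-\lambda\sigma_2\big(F(M)-F(M')\big),$$

where $\sigma_1,\sigma_2\in[0,1]$ are slopes of chords of $\psi$ within $W_i$. If $F(S)=F(B)$, take $\sigma_1=\sigma_2$. Thus $|\sigma_1-\sigma_2|\le\omega_i$. Replacing the four demands by their readings changes the right-hand side by at most $2\gamma+10\gamma$. The choice of $\lambda$ in (3) then gives

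$$|\bar\theta\cdot r|\le\omega_i|y(S)-y(B)|+12\gamma.\tag{9}$$

For audited markers, (5) gives $|y(S)-y(B)|\le\ell+2\delta\le1.5\ell$. The first terms in (9) therefore sum, over these audits, to at most $1.5\ell X\le4.5\delta$.

Now consider the audited non-markers that follow $M_i$. Their readings and that of $M_i$ lie in an interval of length $6\delta$. For each, $|y(S)-y(B)|$ is the distance to the closest earlier reading in this group. If $j$ of these distances are at least $x$, then $j+1$ readings are pairwise at least $x$ apart. So the $j$th largest distance is at most $6\delta/j$, and the squared distances sum to at most $60\delta^2$. By (8), the squares of the first terms in (9) sum, over all audited non-markers, to at most $180\delta^2<(14\delta)^2$.

The initial matrix contributes at most $\delta^2$ to $\bar\theta^\top V\bar\theta$. The triangle inequality, Lemma 1, and (2) now yield

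$$\sqrt{\bar\theta^\top V\bar\theta}\le\delta+4.5\delta+14\delta+12\gamma\sqrt H<21\delta.\tag{10}$$

*Step 3: $S^*$ is not blocked.* We may assume that $S^*$ is near. Take any base $B$ and any $|\lambda|\le\lambda_{S^*}$. We claim that

$$\psi(F(B))+\lambda\big(\psi(F(M))-\psi(F(M'))\big)\le\psi(v).\tag{11}$$

Note that $F(M)>F(M')$ because $L\ge4\delta$. For $\lambda\le0$, the claim follows from monotonicity. For $\lambda>0$, put $u=\max\{F(B),F(M)\}$ and $x=\lambda(F(M)-F(M'))$. Then $u\le c(M)+5\delta$ and

$$x\le\lambda_{S^*}(L+2\delta)=c(S^*)-c(M)+2\delta+4\delta\lambda_{S^*}\le c(S^*)-c(M)+22\delta.$$

Hence $u+x\le v$. By convexity, the left-hand side of (11) is at most $\psi(u)+x\psi'(u)\le\psi(u+x)$. This proves the claim.

Combining (6), (7), and (11), the vector $r=r(S^*,B,\lambda)$ satisfies $\bar\theta\cdot r\ge23\delta$. By (10) and the Cauchy–Schwarz inequality, $r^\top V^{-1}r\ge(23/21)^2>1$. □

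We can now prove the main result.

**Theorem 1.** *Suppose that Assumption 1 holds. Let $F$ be any demand function and $h$ any cost function.*

*(a) For $\varepsilon,\beta\in(0,1)$, SSTA reports an $\varepsilon$-optimal network with probability at least $1-\beta$. It uses $\tilde O(n\varepsilon^{-1/2}+n^2)$ reconfigurations and $\tilde O(n\varepsilon^{-5/2}+n^4\varepsilon^{-2})$ periods.*

*(b) For a given horizon $T$, running SSTA with suitable $\varepsilon$ and $\beta$ and then operating its output has regret*

$$\tilde O\left(n^{2/5}T^{3/5}+n^2\sqrt T\right).$$

*Proof.* A sweep has $J=O(\log(2/\eta))$ screens. By its stopping rule and Lemma 1, it makes $\tilde O(d+\sqrt{d/\eta})$ tests and $\tilde O(d)$ readings. A test stops once $a\le\eta/202$, so it takes $\tilde O(\eta^{-2})$ periods. A reading takes $\tilde O(d\eta^{-2})$ periods. There are $\tilde O(1)$ sweeps, each with $\eta>\varepsilon/3$. Since $d\le n^2$, this proves the counts in (a).

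The number of estimates has a deterministic bound that is polynomial in $n$, $1/\varepsilon$, and $\log(1/\beta)$. By the sub-Gaussian tail bound and a union bound, a logarithmic factor in their sample sizes makes all of them accurate with probability at least $1-\beta/2$.

Consider a sweep whose estimates are accurate. An accepted network has $\Gamma(S)\le\eta$. A network admitted to screen $j$ has

$$|F(S)-c(S)|=|\Gamma(S)-\Delta_j|\le\hat\Gamma/101+0.01\Delta_j\le\Delta_j/50.$$

Clipping therefore cannot worsen a reading, and all screens are accurate.

Suppose that $z^*\ge\tau$, and let $S^*$ be optimal. In every screen, $F(S^*)\ge h(S^*)+\tau=c(S^*)+50\delta$. If $S^*$ is tested accurately, it is accepted. So a sweep with accurate estimates can fail only by blocking $S^*$ or by reaching $4\bar N$ rejections. By Lemma 2, Lemma 1, and Markov's inequality,

$$\Pr(\text{the estimates are accurate and the sweep fails})\le J\rho+\tfrac14=\tfrac12.\tag{12}$$

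This bound holds conditionally on all earlier sweeps, and Algorithm 1 has at most $D$ iterations. Hence, with probability at least $1-\beta$, all estimates are accurate and every iteration with $z^*\ge\tau$ accepts a network. On this event, induction gives

$$\underline z\le z(\hat S)\le z^*\le\underline z+w$$

after every iteration. This completes (a).

On the same event, every sweep has $z^*\le\tau+\eta$, so operating $S$ loses at most $\Gamma(S)+\eta$ per period. A test stops once $a\le\max\{\Gamma(S),\eta/2\}/102$. Its total loss is therefore $\tilde O(1/\eta)$. A reading in screen $j$ takes $\tilde O(d/\Delta_j^2)$ periods, each losing $O(\Delta_j)$, so it loses $\tilde O(d/\eta)$. Including the periods after SSTA ends, the total loss is

$$\tilde O\left(\sqrt d\,\varepsilon^{-3/2}+d^2\varepsilon^{-1}\right)+T\varepsilon.$$

This bound remains valid if the horizon ends first. Outside the event, the loss is at most $2T$, because only networks with $h(S)\le1$ are operated. Taking $\beta=1/T$ and $\varepsilon=\max\{d^{1/5}T^{-2/5},dT^{-1/2}\}$ gives regret $\tilde O(d^{1/5}T^{3/5}+d\sqrt T)$. If this $\varepsilon$ is at least 1, operating $\emptyset$ throughout meets the bound. □

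The first term in (b) dominates when $T\ge n^{16}$. Together with Proposition 1, this gives the following conclusion.

**Corollary 1.** *Under Assumption 1 with zoned or general costs, the minimax regret is $n^{2/5}T^{3/5}$ up to polylogarithmic factors for $n^{16}\le T\le2^{n/2}$. With additive costs, $3/5$ is the least $\alpha$ for which regret $\mathrm{poly}(n,\log T)\,T^\alpha$ is attainable.*

The proof of Theorem 1 uses no property of $\chi$ beyond its values lying in $\{0,1\}^d$. The bound $\tilde O(d^{1/5}T^{3/5}+d\sqrt T)$ thus also covers benefits among triples of sites, or benefits restricted to a known sparse list of pairs.

## 5 Multiple markets

In models such as that of Aboolian et al. (2007), each market has its own concave demand. We therefore let total demand be $F=F_1+\dots+F_m\le1$, where each $F_k$ is a demand function with its own unknown benefits and its own unknown $g_k$. By Proposition 2, observing only the total is not enough. We show that observing each market suffices.

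Fix a demand function $F_k$, a number $0<\delta\le1/25$, and a finite list of networks. Call an entry *loose* if some demand function is within $\gamma$ of $F_k$ at all other entries but is at least $F_k+50\delta$ at this one. Here $\gamma$ is given by (2).

**Lemma 3.** *Every list has $\tilde O(d+\sqrt{d/\delta})$ loose entries.*

*Proof.* Loose entries are distinct networks, since $\gamma<50\delta$. Present them in increasing order of $F_k$ to a screen with $\rho=1/2$. Use $F_k$ for both levels and readings, and admit every unblocked network. When a loose entry arrives, the screen is accurate for the demand function that witnesses its looseness. By Lemma 2, it is admitted with probability at least $1/2$. The number of loose entries is therefore at most twice the bound (4). □

**Theorem 2.** *Suppose that Assumption 1 holds with a separate observation for each of the $m$ markets. For any cost function, there is a policy with regret $\mathrm{poly}(n,m,\log T)\,T^{3/5}$.*

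*Proof.* We replace the sweep in Algorithm 1. Let $H_0$ be the value of $H$ at $\delta=\eta/(200m)$, and put $\kappa=1/(3000m\sqrt{H_0})$. Start with a pool of all networks of cost at most 1. Repeat the following round $n+1$ times, or until the pool is empty.

1. Draw $K$ networks independently and uniformly from the pool, with $K$ specified below.
2. Test each as in Section 4.1, obtaining total demand within $a$ by estimating each market within $a/m$. Stop if a network is accepted.
3. For each drawn network, estimate every $F_k$ within $\kappa\hat\Gamma$, where $\hat\Gamma$ comes from its test.
4. Delete each network whose profit is below $\tau$ under every $m$-tuple of demand functions that agrees with these estimates to their stated accuracies.

If estimates are accurate, an accepted network has $\Gamma\le\eta$, and a network with $z(S)\ge\tau$ is never deleted. Also, a rejected network has $\Gamma\ge\eta/4$ and $\hat\Gamma\le1.01\Gamma$.

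To analyze a round, append one more independent draw to the list. Group the entries by true shortfall into classes $[\Delta,2\Delta)$, where $\Delta=2^i\eta/4\le2$ and $i\ge0$. Call an entry *exceptional* if it is loose within its class for some market, with $\delta=\Delta/(50m)$, or if it is the only entry with $\Gamma<\eta/4$. By Lemma 3, there are at most $K_0=\tilde O(m(d+\sqrt{md/\eta}))$ exceptional entries. Take $K=\lceil2K_0\rceil$. By symmetry, the appended entry is exceptional with probability at most $1/2$.

Suppose that it is not exceptional, that the estimates are accurate, and that the first $K$ entries are rejected. Then it belongs to some class $[\Delta,2\Delta)$. At the other entries of this class, any tuple agreeing with the estimates is within $2\kappa\hat\Gamma\le5\kappa\Delta\le\gamma$ of the truth in each market. At the appended entry, it therefore overstates total demand by less than $50m\delta=\Delta\le\Gamma$. So the appended network is deleted.

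Count the pool as empty after an acceptance or an inaccurate estimate. We have shown that its expected size at least halves in each round. After $n+1$ rounds, it is nonempty with probability at most $1/2$. Thus (12) holds for the new procedure whenever $z^*\ge\tau$.

The proof of Theorem 1 now applies. Each drawn network loses $\tilde O(m^2d/\eta)$, so one call loses $\tilde O(nKm^2d/\eta)$. Taking $\varepsilon=T^{-2/5}$ and $\beta=1/T$ proves the bound. □

## 6 Concluding remarks

A provider can learn a near-optimal network from polynomially many demand observations without knowing the benefits or choosing a functional form for demand. The best regret exponent compatible with polynomial dependence on $n$ is $3/5$. For zoned costs and long horizons, we have also determined the dependence on $n$ up to logarithmic factors. Section 5 adds a point about data collection: recording demand by market can make the difference between polynomially and exponentially many experiments.

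The study has limitations. It assumes that facilities can be rearranged, its constants are large, and we have not evaluated SSTA numerically.

Three questions remain. For additive costs, the coefficient of $T^{3/5}$ is only known to lie between a constant and $\tilde O(n^{2/5})$. The optimal exponent for one market with additive costs and no network benefits is open, since Proposition 1 uses such benefits. Finally, it would be useful to obtain the same regret in polynomial time on classes of instances for which (1) is tractable.
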